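# A Short Analysis of Hierarchical Bayesian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Thompson sampling (HierTS) solves many related bandit tasks while learning the prior that generates them. Hong et al. (2022a) bounded its Bayes regret in Gaussian linear bandits, for tasks that arrive one at a time and for tasks that arrive in parallel. We give a short proof of both bounds, with the same or smaller constants. The proof never computes a posterior. It compares the covariance of the rewards with and without knowledge of the hyper-parameter, using one inequality between traces and log-determinants. The parallel case, which previously needed a separate reduction, follows from the same lemma as the sequential case.

## 1 INTRODUCTION

In a *stochastic bandit* (Lattimore and Szepesvári, 2020), an agent repeatedly chooses an action and observes a noisy reward. Its *regret* is the reward that it loses by not knowing the best action in advance. *Thompson sampling* (Thompson, 1933; Russo and Van Roy, 2014) controls this loss by drawing a model from the posterior and acting optimally in that model.

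An agent that faces many similar tasks can also learn their prior. In the *hierarchical Bayesian bandit* of Hong et al. (2022a), the parameters of $m$ tasks are drawn around a common unknown *hyper-parameter*. Their main theorem bounds the Bayes regret of HierTS in $d$ dimensions, with at most $n$ interactions per task, by

$$
d\sqrt{2mn\,[c_1 m + c_2]\log(mn)} + c_3\,. \tag{1}
$$

The point of (1) is that the hyper-prior does not enter $c_1$. Uncertainty about the hyper-parameter is paid for once, through $c_2$, rather than in every task. The proof starts from closed-form posteriors at both levels of the hierarchy. It derives a formula for the marginal posterior covariance, and then matches one term of that formula with the update of the hyper-posterior. Concurrent tasks need a further comparison of two hyper-posteriors.

We show that none of these computations is needed. Instead of the parameters, we consider the vector of all rewards, whose covariance can be read off the model. It is block diagonal when the hyper-parameter is known, and not knowing the hyper-parameter adds a matrix of rank at most $d$. The constants $c_1$ and $c_2$ come from the determinants of these two covariances. Our contribution is this bound on the sum of posterior variances (Lemma 3) and its use for concurrent tasks. The step from regret to variances (Lemma 1) is known, and we include its proof.

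Sections 2 and 3 describe the model and the algorithm. Section 4 presents three lemmas, and Section 5 derives the regret bounds from them and compares the proofs. Section 6 discusses earlier work.

## 2 SETTING

We write $[m] = \{1, \dots, m\}$ and $\|x\|_M^2 = x^\top M x$. The relation $M \preceq M'$ means that $M' - M$ is positive semi-definite. The largest and smallest eigenvalues of a symmetric $d \times d$ matrix $M$ are $\lambda_1(M)$ and $\lambda_d(M)$.

The *action set* $\mathcal{A}$ lies in the unit ball of $\mathbb{R}^d$. Maxima over $\mathcal{A}$ are attained, and ties are broken by a fixed measurable rule. In round $t$, the agent is given a non-empty set of tasks $\mathcal{S}_t \subseteq [m]$, which may depend on the past. It takes an action $A_{s,t} \in \mathcal{A}$ in each task $s \in \mathcal{S}_t$ and then observes the rewards $Y_{s,t}$. Each task appears in at most $n$ rounds. The model is

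$$
\mu_* \sim \mathcal{N}(\mu_q, \Sigma_q)\,, \qquad
\theta_{s,*} \mid \mu_* \sim \mathcal{N}(\mu_*, \Sigma_0)\,, \qquad
Y_{s,t} = A_{s,t}^\top \theta_{s,*} + \varepsilon_{s,t}\,. \tag{2}
$$

The *task parameters* $\theta_{s,*}$ are independent given the hyper-parameter $\mu_*$, and the $\varepsilon_{s,t}$ are independent $\mathcal{N}(0, \sigma^2)$ noise. The agent knows $\mu_q$, $\Sigma_q$, $\Sigma_0$, and $\sigma > 0$. For the constants in (1) to be defined, $\Sigma_0$ is positive definite and $\Sigma_q \neq 0$. The *Bayes regret* is

$$
\mathcal{BR}(m,n) = \mathbb{E}\Big[\sum_{t \geq 1} \sum_{s \in \mathcal{S}_t} \Delta_{s,t}\Big]\,, \qquad
\Delta_{s,t} = \max_{a \in \mathcal{A}} a^\top \theta_{s,*} - A_{s,t}^\top \theta_{s,*}\,.
$$

We abbreviate $\sigma_0^2 = \lambda_1(\Sigma_0)$, $\sigma_q^2 = \lambda_1(\Sigma_q)$, and

$$
u = \sigma^2 + \sigma_0^2\,, \qquad
\gamma_0 = \log\Big(1 + \frac{\sigma_0^2 n}{\sigma^2 d}\Big)\,, \qquad
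\gamma_q = \log\Big(1 + \frac{\sigma_q^2 m}{\lambda_d(\Sigma_0)}\Big)\,.
$$

## 3 ALGORITHM

The *history* $H_t$ consists of $\mathcal{S}_t$ and of all tasks, actions, and rewards before round $t$. In round $t$, HierTS draws $\mu_t$ from the posterior of $\mu_*$ given $H_t$. For each $s \in \mathcal{S}_t$, it draws $\theta_{s,t}$ from the posterior of $\theta_{s,*}$ given $H_t$ and $\mu_* = \mu_t$. It then takes the action $A_{s,t} = \arg\max_{a \in \mathcal{A}} a^\top \theta_{s,t}$.

We use two properties of this procedure. First, $\theta_{s,t}$ and $\theta_{s,*}$ are i.i.d. given $H_t$. Second, tasks and actions are chosen using only past observations and independent randomness, so their probabilities cancel in Bayes' rule. The posterior is therefore the same as if the realized tasks and actions had been fixed in advance. In particular, $\theta_{s,*} \mid H_t$ is a non-degenerate Gaussian, which we denote by $\mathcal{N}(\hat\mu_{s,t}, \hat\Sigma_{s,t})$.

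## 4 KEY IDEAS IN OUR ANALYSES

We first bound the regret by a sum of posterior variances. We then bound that sum by two determinants.

### 4.1 Bayes Regret Bound

In the concurrent setting, a few actions are forced rather than sampled. To cover this case, let $\mathcal{T}_t \subseteq \mathcal{S}_t$ be the tasks that act by posterior sampling in round $t$, a set determined by $H_t$. Define

$$
V = \sum_{t \geq 1} \sum_{s \in \mathcal{T}_t} \|A_{s,t}\|_{\hat\Sigma_{s,t}}^2\,.
$$

The next lemma is the Cauchy-Schwarz argument of Kalkanli and Özgür (2020) and Hamidi and Bayati (2021). It is proved in Appendix A.

**Lemma 1.** $\ \mathbb{E}\big[\sum_{t \geq 1} \sum_{s \in \mathcal{T}_t} \Delta_{s,t}\big] \leq \sqrt{d\,mn\,\mathbb{E}[V]}$.

### 4.2 Covariance Comparison

The *logarithmic mean* of $x, y > 0$ is

$$
\ell(x,y) = \frac{y - x}{\log(y/x)} = \Big(\int_0^1 \frac{\mathrm{d}r}{(1-r)x + ry}\Big)^{-1}\,,
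$$

with $\ell(x,x) = x$. The integral shows that $\ell$ increases in both arguments and, by Jensen's inequality, that $\ell(x,y) \leq (x+y)/2$.

**Lemma 2.** *Let $M_0 \preceq M_1$ be positive definite matrices with $M_0 \preceq xI$ and $M_1 \preceq yI$. Then*

$$
\operatorname{tr}(M_1 - M_0) \leq \ell(x,y) \log\frac{\det M_1}{\det M_0}\,.
$$

*Proof.* Let $M_r = (1-r)M_0 + rM_1$ for $r \in [0,1]$. Since $M_r \preceq ((1-r)x + ry)I$ and $M_1 - M_0 \succeq 0$,

$$
\frac{\mathrm{d}}{\mathrm{d}r} \log\det M_r
= \operatorname{tr}\big(M_r^{-1}(M_1 - M_0)\big)
\geq \frac{\operatorname{tr}(M_1 - M_0)}{(1-r)x + ry}\,.
$$

Integrate over $r$. ∎

The sequential setting needs only the scalar case, where the lemma just says that $\ell$ is increasing.

### 4.3 Hierarchical Gaussian Models

A *batch* is a set of task-action pairs with distinct tasks. A *design* is a fixed sequence of batches in which each task appears at most $n$ times. Given a design, let $Y_j$ be the vector of rewards in batch $j$ under model (2). Let $Y_{<j}$ collect the rewards of the earlier batches, and let $Y$ collect all rewards. Define

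$$
C_j = \operatorname{cov}[Y_j \mid Y_{<j}]\,, \qquad
D_j = \operatorname{cov}[Y_j \mid Y_{<j}, \mu_*]\,.
$$

These are the predictive covariances of the agent and of an oracle that knows $\mu_*$.

To relate $C_j$ to $V$, take a design realized by the algorithm. Suppose that batch $j$ consists of the tasks $\mathcal{T}_t$ and their actions, and that the earlier batches are exactly the interactions before round $t$. By the second property in Section 3, the diagonal entries of $C_j$ are $\sigma^2 + \|A_{s,t}\|_{\hat\Sigma_{s,t}}^2$. Hence

$$
\operatorname{tr}(C_j - \sigma^2 I) = \sum_{s \in \mathcal{T}_t} \|A_{s,t}\|_{\hat\Sigma_{s,t}}^2\,. \tag{3}
$$

We need two textbook facts about jointly Gaussian vectors.

- **(G1)** Conditional covariances are not random, and conditioning on more variables can only decrease them in the order $\preceq$.
- **(G2)** $\det \operatorname{cov}[Y] = \prod_j \det \operatorname{cov}[Y_j \mid Y_{<j}]$. This is Schur's determinant formula.

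**Lemma 3.** *Fix a design and $\rho \geq 0$. Let $J$ be any set of batches such that $C_j \preceq (u + \rho)I$ for all $j \in J$. Then*

$$
\sum_{j \in J} \operatorname{tr}(C_j - \sigma^2 I)
\leq d\,\big[\ell(\sigma^2, u)\,\gamma_0\, m + \ell(u, u + \rho)\,\gamma_q\big]\,.
$$

*Proof.* By (G1), every batch satisfies

$$
\sigma^2 I \preceq D_j \preceq C_j\,, \qquad
D_j \preceq \operatorname{cov}[Y_j \mid \mu_*] \preceq uI\,. \tag{4}
$$

Here $\sigma^2 I$ is the covariance that remains after also conditioning on all task parameters. The matrix $\operatorname{cov}[Y_j \mid \mu_*]$ is diagonal, with entries of the form $\sigma^2 + a^\top \Sigma_0 a$, because the tasks in a batch are distinct.

For $j \in J$, apply Lemma 2 to the pairs $(\sigma^2 I, D_j)$ and $(D_j, C_j)$, and add the results:

$$
\operatorname{tr}(C_j - \sigma^2 I)
\leq \ell(\sigma^2, u) \log\det(\sigma^{-2} D_j) + \ell(u, u + \rho) \log\frac{\det C_j}{\det D_j}\,.
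$$

By (4), both logarithms are non-negative for every batch, so we may sum the right-hand side over all batches. Let $C = \operatorname{cov}[Y]$ and $D = \operatorname{cov}[Y \mid \mu_*]$. Applying (G2) to $Y$ and to $Y \mid \mu_*$ gives

$$
\sum_{j \in J} \operatorname{tr}(C_j - \sigma^2 I)
\leq \ell(\sigma^2, u) \log\det(\sigma^{-2} D) + \ell(u, u + \rho) \log\frac{\det C}{\det D}\,. \tag{5}
$$

The determinants do not depend on the order of the rewards, so we sort the rewards by task. Let the rows of $X_s$ be the actions in task $s$, and let $X$ stack $X_1, \dots, X_m$ vertically. By (2),

$$
D = \sigma^2 I + \operatorname{diag}\big(X_1 \Sigma_0 X_1^\top, \dots, X_m \Sigma_0 X_m^\top\big)\,, \qquad
C = D + X \Sigma_q X^\top\,.
$$

The matrix $\sigma^{-2} D - I \succeq 0$ has rank at most $md$ and trace at most $mn\sigma_0^2/\sigma^2$. By the concavity of the logarithm, $\log\det(\sigma^{-2} D) \leq md\,\gamma_0$.

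For any vector $z = (z_1, \dots, z_m)$ partitioned by task,

$$
z^\top (C - D) z
\leq \sigma_q^2 \Big\|\sum_s X_s^\top z_s\Big\|_2^2
\leq \sigma_q^2 m \sum_s \|X_s^\top z_s\|_2^2
\leq \frac{\sigma_q^2 m}{\lambda_d(\Sigma_0)}\, z^\top D z\,.
$$

So the eigenvalues of $D^{-1/2}(C - D)D^{-1/2}$ lie in $[0, \sigma_q^2 m/\lambda_d(\Sigma_0)]$. At most $d$ of them are non-zero, since $X$ has $d$ columns. Thus $\log(\det C / \det D) \leq d\,\gamma_q$. Substituting both estimates into (5) proves the claim. ∎

## 5 REGRET BOUNDS

Each regret bound now amounts to choosing $\rho$ in Lemma 3. We state the bounds with the constants of Hong et al. (2022a), which in our notation are

$$
c_1 = \frac{\sigma_0^2\,\gamma_0}{\log(1 + \sigma^{-2}\sigma_0^2)}\,, \qquad
c_2 = \frac{c\,c_q\,\gamma_q}{\log(1 + \sigma^{-2} c_q)}\,, \qquad
c_q = \frac{\sigma_0^4\,\sigma_q^2}{\lambda_d^2(\Sigma_0)}\,, \qquad
c = 1 + \frac{\sigma_0^2}{\sigma^2}\,.
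$$

Since $u = c\,\sigma^2$, the first two can be written as

$$
c_1 = \ell(\sigma^2, u)\,\gamma_0\,, \qquad c_2 = \ell(u, u + c\,c_q)\,\gamma_q\,. \tag{6}
$$

### 5.1 Sequential Regret

We begin with one task per round.

**Theorem 4 (Sequential regret).** *If $|\mathcal{S}_t| = 1$ in every round, then HierTS satisfies*

$$
\mathcal{BR}(m,n)
\leq d\sqrt{mn\,\big[c_1 m + \ell(u, u + \sigma_q^2)\,\gamma_q\big]}
\leq d\sqrt{mn\,[c_1 m + c_2]}\,.
$$

The proof, in Appendix B, takes $\rho = \sigma_q^2$, because no reward has prior variance above $u + \sigma_q^2$.

Theorem 4 implies Theorem 3 of Hong et al. (2022a), which is (1) with $c_3 = O(d^{3/2})$. When $mn \geq 2$, we have $2\log(mn) \geq 1$, so (1) holds with $c_3 = 0$. When $mn = 1$, Lemma 1 gives (1) with $c_3 = (d(\sigma_0^2 + \sigma_q^2))^{1/2}$. Our first bound is also sharper than the second, since the coefficient of $\gamma_q$ no longer involves the condition number of $\Sigma_0$.

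### 5.2 Concurrent Regret

Next we allow up to $L$ tasks per round. Hong et al. (2022a) treat this case under the following assumption.

**Assumption 1.** *Some actions $a_1, \dots, a_d \in \mathcal{A}$ satisfy $\sum_{i=1}^d a_i a_i^\top \succeq \eta I$ with $\eta > 0$.*

They analyze HierTS with *forced exploration*, which takes $a_1, \dots, a_d$ in the first $d$ interactions with each task. We analyze the same algorithm.

**Theorem 5 (Concurrent regret).** *If $|\mathcal{S}_t| \leq L \leq m$ in every round and Assumption 1 holds, then HierTS with forced exploration satisfies*

$$
\mathcal{BR}(m,n) \leq d\sqrt{mn\,[c_1 m + c_4 c_2]} + c_3\,,
$$

*where*

$$
c_3 = 2dm\sqrt{\|\mu_q\|_2^2 + \operatorname{tr}(\Sigma_0 + \Sigma_q)} = O(d^{3/2} m)\,, \qquad
c_4 = 1 + \frac{\sigma^{-2}\sigma_q^2\,(\sigma_0^2 + \sigma^2/\eta)}{\sigma_q^2 + (\sigma_0^2 + \sigma^2/\eta)/L}\,.
$$

The proof, in Appendix C, takes $\rho = \min\{L\sigma_q^2, \sigma^2/\eta\}$. The first value comes from the prior and the second from the forced observations.

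Theorem 5 implies Theorem 4 of Hong et al. (2022a), which is (1) with $c_4 c_2$ in place of $c_2$ and with $c_3 = O(d^{3/2} m)$. For $mn \geq 2$, this again follows from $2\log(mn) \geq 1$. For $mn = 1$, the only action is forced and its regret is at most $c_3$. Our $c_3$ is no larger than the explicit constant in their proof.

### 5.3 Comparison of the Proofs

The table lists the steps of the original proof and what replaces them.

| Hong et al. (2022a) | This work |
|---|---|
| Confidence ellipsoids, a union bound, and tail integrals | Cauchy-Schwarz (Lemma 1, known) |
| Closed-form task posterior and hyper-posterior | Not used |
| Formula for the marginal covariance, and eigenvalue bounds on its terms | The ordering (4) |
| Woodbury and Sherman-Morrison update of the hyper-posterior, rescaled so that it telescopes | Lemma 2 and (G2) |
| Fictitious hyper-posteriors within a round, and a bound on their ratio to the true one | The same Lemma 3, with a different $\rho$ |

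The last row also avoids a gap. The proof of Lemma 5 in Hong et al. (2022a) treats $(I + G\Sigma_0)^{-1}$ as a contraction, where $G$ is the scaled Gram matrix of a task. This is valid when $\Sigma_0$ is a multiple of the identity, but not in general. For $G = g\,xx^\top$ and $g \to \infty$, the matrix tends to the projection $I - xx^\top\Sigma_0/(x^\top\Sigma_0 x)$, whose norm exceeds $1$ unless $x$ is an eigenvector of $\Sigma_0$. Theorem 5 confirms their bound for every positive definite $\Sigma_0$.

## 6 RELATED WORK

The closest works are Hong et al. (2022a) and Guan and Xiong (2024). The setting, the algorithm, and the form of both bounds come from the former. So does the idea of splitting the variance into a part that remains when $\mu_*$ is known and a part due to $\mu_*$. Guan and Xiong (2024) removed the factor $\sqrt{\log(mn)}$ in both the sequential and concurrent settings, so that improvement in rate is theirs. To our knowledge, their variance bound still uses the closed-form posteriors and the covariance formula. Explicit covariance decompositions also underlie the analyses of deeper hierarchies (Hong et al., 2022b; Aouali, 2026). We keep the split but compute neither part.

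Basu et al. (2021) study tasks that are completed one after another, and use Assumption 1 with the same forced exploration. They split the information gain by the chain rule. The two logarithms in (5) are twice the mutual informations $I(\theta_{1,*}, \dots, \theta_{m,*}; Y \mid \mu_*)$ and $I(\mu_*; Y)$, and they prove similar estimates for both. In their analysis, the multiplier of the first term depends on the marginal posterior variance, which they control by forced exploration even for sequential tasks. By passing through $D_j$, we obtain the multiplier $\ell(\sigma^2, u)$ directly.

Bounding predictive variances by the determinant of the reward covariance is the method of Srinivas et al. (2010). Their inequality is the scalar case of Lemma 2 with $M_0 = \sigma^2$. Petriconi et al. (2026) bound the trace of a batch covariance by the information gain. Our second application of Lemma 2 differs in that the reference covariance belongs to another predictor rather than to the noise. The proof of that lemma is a standard differentiation of $\log\det$.

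The regret identity in Lemma 1 is due to Russo and Van Roy (2014). The Cauchy-Schwarz step originates in Russo and Van Roy (2016), and was extended by Kalkanli and Özgür (2020) and Hamidi and Bayati (2021). For a single task, Zhu et al. (2026) separate the prior width from the leading regret term, up to logarithmic factors, using a different potential function.

## 7 CONCLUSIONS

We proved the sequential and concurrent regret bounds for HierTS in linear bandits from a single variance lemma. The hierarchy enters that lemma only through two reward covariances, one block diagonal and the other a low-rank perturbation of it.

The argument relies on Gaussianity through (G1) and (G2), and it bounds only the Bayes regret. Deeper Gaussian hierarchies are a natural next case, since each additional level adds one more covariance to the ordering (4).

## A Proof of Lemma 1

Fix $H_t$ and $s \in \mathcal{T}_t$. Since $\theta_{s,t}$ and $\theta_{s,*}$ have the same conditional law, $\max_a a^\top\theta_{s,*}$ has the same conditional mean as $A_{s,t}^\top\theta_{s,t}$. Since $A_{s,t}$ and $\theta_{s,*}$ are conditionally independent, $A_{s,t}^\top\theta_{s,*}$ has the same conditional mean as $A_{s,t}^\top\hat\mu_{s,t}$. Therefore

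$$
\mathbb{E}\Big[\sum_{t} \sum_{s \in \mathcal{T}_t} \Delta_{s,t}\Big]
= \mathbb{E}\Big[\sum_{t} \sum_{s \in \mathcal{T}_t} A_{s,t}^\top(\theta_{s,t} - \hat\mu_{s,t})\Big]
\leq \sqrt{\mathbb{E}[V]}\,\sqrt{\mathbb{E}\Big[\sum_{t} \sum_{s \in \mathcal{T}_t} \|\theta_{s,t} - \hat\mu_{s,t}\|_{\hat\Sigma_{s,t}^{-1}}^2\Big]}
$$

by the Cauchy-Schwarz inequality. Each term of the last sum has mean $d$ given $H_t$, and there are at most $mn$ terms. ∎

## B Proof of Theorem 4

Here $\mathcal{T}_t = \mathcal{S}_t$. Fix any realized design, with one batch per round. Each $C_j$ is a scalar, and by (G1) it is at most the prior variance $\sigma^2 + a^\top(\Sigma_0 + \Sigma_q)a \leq u + \sigma_q^2$, where $a$ is the action in batch $j$. By (3), (6), and Lemma 3 with $\rho = \sigma_q^2$,

$$
V \leq d\,\big[c_1 m + \ell(u, u + \sigma_q^2)\,\gamma_q\big]\,.
$$

Lemma 1 gives the first inequality. The second follows from (6), because $\sigma_q^2 \leq c\,c_q$ and $\ell$ is increasing. ∎

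## C Proof of Theorem 5

Each task has at most $d$ forced interactions, and each of them has $\Delta_{s,t} \leq 2\|\theta_{s,*}\|_2$. Since $\mathbb{E}\|\theta_{s,*}\|_2^2 = \|\mu_q\|_2^2 + \operatorname{tr}(\Sigma_0 + \Sigma_q)$, their total expected regret is at most $c_3$.

For the remaining interactions, let $\mathcal{T}_t$ be the tasks in $\mathcal{S}_t$ that completed forced exploration before round $t$. Fix any realized tasks and actions. Form a design by splitting each round into the batch $\mathcal{T}_t$ followed by the batch $\mathcal{S}_t \setminus \mathcal{T}_t$, omitting empty batches. Let $J$ be the batches of the first kind, so that $V = \sum_{j \in J} \operatorname{tr}(C_j - \sigma^2 I)$ by (3). For a batch $j \in J$ from round $t$, we bound $C_j$ in two ways.

*Using the prior.* Let the rows of $Z$ be the actions in the batch. There are at most $L$ of them, so $ZZ^\top \preceq LI$. By (G1) and (4),

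$$
C_j \preceq \operatorname{cov}[Y_j] = \operatorname{cov}[Y_j \mid \mu_*] + Z\Sigma_q Z^\top \preceq (u + L\sigma_q^2)I\,.
$$

*Using the forced observations.* Let $\Phi$ be the $d \times d$ matrix with rows $a_1^\top, \dots, a_d^\top$, so that $\Phi^\top\Phi \succeq \eta I$. For each $s \in \mathcal{T}_t$, the forced rewards $W_s = \Phi\theta_{s,*} + \xi_s$, with noise $\xi_s \sim \mathcal{N}(0, \sigma^2 I)$, are part of $Y_{<j}$. The residuals

$$
Y_{s,t} - A_{s,t}^\top\Phi^{-1}W_s = \varepsilon_{s,t} - A_{s,t}^\top\Phi^{-1}\xi_s\,, \qquad s \in \mathcal{T}_t\,,
$$

differ from $Y_j$ by a function of $Y_{<j}$, so their covariance given $Y_{<j}$ is $C_j$. Since the design is fixed, they are unconditionally independent, with variances $\sigma^2 + \sigma^2 A_{s,t}^\top(\Phi^\top\Phi)^{-1}A_{s,t} \leq \sigma^2 + \sigma^2/\eta$. By (G1), $C_j \preceq (u + \sigma^2/\eta)I$.

Lemma 3 therefore applies with $\rho = \min\{L\sigma_q^2, \sigma^2/\eta\}$. By the definition of $c_4$,

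$$
\sigma^2(c_4 - 1) = \Big(\frac{1}{L\sigma_q^2} + \frac{1}{\sigma_0^2 + \sigma^2/\eta}\Big)^{-1} \geq \frac{\rho}{2}\,.
$$

Using this, $\sigma^2 \leq u$, and the bound $u\gamma_q \leq c_2$ from (6), we get

$$
\ell(u, u + \rho)\,\gamma_q \leq (u + \rho/2)\,\gamma_q \leq c_4\,u\,\gamma_q \leq c_4 c_2\,.
$$

Hence $V \leq d\,[c_1 m + c_4 c_2]$, and Lemma 1 finishes the proof. ∎
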